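\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\Cy}{\mathtt{C}}
\newcommand{\Gu}{\mathtt{G}}
\newcommand{\tr}{\tilde\rho}
\newcommand{\Err}{\mathcal{E}}

\title{DNA unzipping: the critical number of stopped birth and death processes needed to read a long molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA molecule of length $M$ is unzipped $R$ times, each unzipping being a stopped birth and death process. Andreoletti and Diel proved that, for fixed $M$, the Bayes estimator of the molecule converges as $R\to\infty$. We find how large $R$ must be when $M$ grows and the bases form a Markov chain. There are three regimes. Above the critical force, exact recovery has a sharp threshold at $\Gamma^{-1}\log M$ unzippings, below which every estimator fails. At the critical force the threshold is $(2\Gamma)^{-1}\log M$. Below it, the number of unzippings needed does not depend on $M$. For almost every table of binding energies, and for the experimental table, we also find the $\log\log M$ correction and locate the threshold to within a bounded number of unzippings. The results hold in discrete and in continuous time.
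\end{abstract}

\section{Introduction}

\subsection{The physical problem}

When the two strands of a DNA molecule are pulled apart by a constant force, the fork between open and closed pairs moves at random, and it is slower where the bonds are stronger. Baldazzi, Bradde, Cocco, Marinari and Monasson \cite{B1,B2} proposed to read the bases from this motion. One unzipping gives a noisy reading, so the experiment is repeated. We ask how many repetitions are needed to read a long molecule without a single mistake.

Because of stacking, the energy of a bond depends on two consecutive bases. The experimental values used in \cite{B2,AD} are in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|}
\hline
$g_0$&$\A$&$\T$&$\Cy$&$\Gu$\\ \hline
$\A$&1.78&1.55&2.52&2.22\\
$\T$&1.06&1.78&2.28&2.54\\
$\Cy$&2.54&2.22&3.14&3.85\\
$\Gu$&2.28&2.52&3.90&3.14\\ \hline
\end{tabular}
\caption{Binding energies in units of $k_BT$. The row gives the first base.}\label{tab}
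\end{table}

\subsection{The model}

We use the model of \cite{AD}. The molecule is a word $b=(b_1,\dots,b_M)$ on the alphabet $\{\A,\T,\Cy,\Gu\}$. We assume that it is a stationary Markov chain whose transition matrix $Q$ has positive entries. The table $g_0$ is arbitrary, subject to the hypothesis of \cite{AD}:
\begin{equation}\label{inj}
g_0(a,\cdot)\text{ and }g_0(\cdot,a)\text{ are injective for every letter }a.
\end{equation}
The force enters through the stretching work $g_1$, and $\beta>0$ is the inverse temperature. Put
\[
\rho(a,e)=\exp\big(\beta(g_0(a,e)-g_1)\big),\qquad \rho_x=\rho(b_x,b_{x+1}).
\]
Given $b$, the fork starts at $1$, is reflected there, and is stopped at $M$. In \emph{the discrete case} it jumps from $x\ge2$ to the right with probability $p_x=1/(1+\rho_x)$ and to the left with probability $q_x=1-p_x$, while $p_1=1$. In \emph{the continuous case} it jumps to the right at rate $p_x=d/\rho_x$ and, if $x\geq 2$, to the left at rate $q_x=d$. Here $d>0$ is known.

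We observe $R$ independent trajectories on the same molecule. The first $x_0$ bases are given. In the continuous case $x_0=1$, as in \cite{AD}. In the discrete case we take $x_0=2$: the jump from $1$ is forced, so with Table~\ref{tab} the words $b_1\Cy\cdots\Cy$ and $b_1\Gu\cdots\Gu$ could never be distinguished.

Let $L_x^\pm$ be the total number of jumps from $x$ to $x\pm1$, and $S_x$ the total time spent at $x$. For a word $\alpha$ with the prescribed first bases, the posterior probability is proportional to $\exp(-I(\alpha))$, where $I(\alpha)=\sum_{x=x_0}^{M-1}J_x(\alpha_x,\alpha_{x+1})$ and
\[
J_x=-\log Q+\begin{cases}
L_x^+\log(1+\rho)+L_x^-\log(1+1/\rho)&\text{(discrete case)},\\
L_x^+\log\rho+dS_x/\rho&\text{(continuous case)}.
\end{cases}
\]
The estimator $\tilde b$ of \cite{AD} is a minimizer of $I$. Since it maximizes the posterior, no estimator has a larger probability of being equal to $b$.

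\subsection{Some earlier results}

The authors of \cite{B1,B2} compute $\tilde b$ by the Viterbi algorithm. By analytic and numerical methods they find that the error at a given base decays exponentially in $R$, and that stacking makes errors come in blocks. Cocco and Monasson \cite{CM} express the exponent for confusing two potentials through the survival probability of a killed walk. For a random force model they also note that the hardest sites are those followed by a steepest descent, and that the law of the exponent has a power singularity at this extreme. We use both ideas.

Andreoletti and Diel \cite{AD} prove that $\tilde b\to b$ almost surely for fixed $M$, and that the posterior probability of a mistake almost surely decays exponentially. Their estimate contains a factor $4^M$ and a remainder which is controlled for fixed $M$ only. Later statistical work on random walks in random environment \cite{CFLLM,ALM,DL} estimates the law of the environment, rather than its realization. Logarithmic thresholds for exact recovery are known for independent measurements on the edges of a graph \cite{ABBS,CSG}. In our problem the measurements are dependent, and their number at a site depends on the whole unknown sequence to its right. We know of no earlier determination of the threshold in this model.

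\subsection{A mathematical point of view on long molecules}

Let $\bar g=\E g_0(b_1,b_2)$ and $\sigma^2=\lim n^{-1}\mathrm{Var}\sum_{x\le n}g_0(b_x,b_{x+1})$. The critical force is the one for which $g_1=\bar g$. Define the \emph{effective length}
\begin{equation}\label{N}
N=\begin{cases}M&\text{if }g_1>\bar g,\\ \sqrt M&\text{if }g_1=\bar g\text{ and }\sigma>0,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
We call the first two cases \emph{unbounded}. The quantity $N$ is the order of the number of sites which a walk visits only a few times.

Our main result is Theorem~\ref{main}. It states that $\Pp(\tilde b\ne b)\le KNe^{-cR}$ for all $M$ and $R$. In the unbounded cases, the probability of exact recovery passes from $0$ to $1$ at $R\sim\Gamma^{-1}\log N$, where $\Gamma$ is defined in \eqref{Gamma}. Under a generic condition (G), the passage takes place within a bounded distance of
\[
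R^*_M=\frac1\Gamma\Big(\log N-\big(\gamma+\tfrac12\big)\log\log M\Big),
\]
with an explicit $\gamma>0$.

In Section~\ref{s2} we first compare two molecules, then study one type of mistake at a time, and finally treat the whole molecule. In Section~\ref{s3} we prove that Table~\ref{tab} satisfies (G) at every force from the critical one upwards, and we compute $\Gamma$ and $\gamma$.

The letters $c,K$ denote positive constants which may change from line to line and never depend on $M$ or $R$. The symbol $\asymp$ means equality up to such factors.

\section{Bayes estimator, asymptotics in $M$ and critical number of unzippings}\label{s2}

We begin with the Laplace transform of the log-likelihood ratio of one trajectory. Put
\[
W_y=1+\sum_{z=y}^{M-1}\rho_y\cdots\rho_z,\qquad\text{so that}\quad W_y=1+\rho_yW_{y+1},\quad W_M=1.
\]
By the ruin formula, a walk started at $t\ge y$ hits $y-1$ before $M$ with probability
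\begin{equation}\label{ruin}
\rho_y\cdots\rho_{t-1}\,(W_t-1)/W_y .
\end{equation}
For $s\in[0,1]$ let
\begin{equation}\label{kappa}
\kappa(s;\rho,\rho')=\begin{cases}
(1+\rho)^{1-s}(1+\rho')^s-1-\rho^{1-s}\rho'^{\,s}&\text{(discrete case)},\\
(1-s)(\rho'/\rho)^s+s(\rho/\rho')^{1-s}-1&\text{(continuous case)}.
\end{cases}
\end{equation}
This is positive if $0<s<1$ and $\rho\ne\rho'$, and zero otherwise.

Let $D=(v,v')$ be a pair of words $v_0\cdots v_\ell$ and $v'_0\cdots v'_\ell$. Its step $i\in\{0,\dots,\ell-1\}$ is \emph{discordant} if $g_0(v_i,v_{i+1})\ne g_0(v'_i,v'_{i+1})$, and \emph{concordant} otherwise. Let $k(D)$ be the number of discordant steps. Set
\[
\tr_i=\rho(v_i,v_{i+1})^{1-s}\rho(v'_i,v'_{i+1})^s,\qquad
\kappa_i=\kappa\big(s;\rho(v_i,v_{i+1}),\rho(v'_i,v'_{i+1})\big).
\]
Starting from $\varphi_0=1$ and $\Delta_{-1}=0$, define
\begin{equation}\label{rec}
\Delta_i=\tr_i\Delta_{i-1}+\kappa_i\varphi_i,\qquad \varphi_{i+1}=\varphi_i+\Delta_i,\qquad
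\Phi_D(s,W)=\varphi_{\ell-1}+\Delta_{\ell-1}W .
\end{equation}
The next lemma is the killed walk representation of \cite{CM}, written for our model.

\begin{lemma}\label{laplace}
Let $x\ge x_0$ and $y=x+\ell\le M$. Consider two environments $(\rho_z)$ and $(\rho'_z)$ of positive numbers, which are given by $v$ and $v'$ for $x\le z<y$ and coincide elsewhere. Let $\xi$ be the log-likelihood ratio of the second to the first, for one trajectory. In the first environment,
\[
\E e^{s\xi}=1/\Phi_D(s,W_y),\qquad 0\le s\le1 .
\]
\end{lemma}

\begin{proof}
Put $\tilde p=p^{1-s}p'^{\,s}$ and $\tilde q=q^{1-s}q'^{\,s}$ at each site. The weighted geometric mean of the two path densities is the path density of a walk with jump probabilities (or rates) $\tilde p,\tilde q$, killed with probability (or at rate)
\begin{equation}\label{kill}
(1-s)(p+q)+s(p'+q')-\tilde p-\tilde q=\tilde p\,\kappa(s;\rho,\rho').
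\end{equation}
Hence $\E e^{s\xi}=h(1)$, where $h(z)$ is the probability that this walk reaches $M$ from $z$. The function $h$ is constant on $[1,x]$. With the convention $h(0)=h(1)$, a first step decomposition gives, for $x\le z<M$,
\[
h(z+1)-h(z)=\rho_z^{1-s}\rho_z'^{\,s}\big(h(z)-h(z-1)\big)+\kappa(s;\rho_z,\rho'_z)h(z).
\]
So $h(x+i)/h(1)=\varphi_i$ for $i\le\ell$, and the increment of $h/h(1)$ at $z\ge y$ is $\Delta_{\ell-1}\rho_y\cdots\rho_z$. Sum these increments and use $h(M)=1$.
\end{proof}

For $0<\eta\le1/2$, let $c_\eta>0$ be the least value of $\kappa_i$ over all discordant steps and all $s\in[\eta,1-\eta]$. For such $s$ and $W\ge1$, \eqref{rec} gives
\begin{equation}\label{crude}
\begin{gathered}
\Phi_D(s,W)\ge(1+c_\eta)^{k(D)},\\
\Phi_D(s,W)\ge c_\eta W\quad\text{if the last step is discordant.}
\end{gathered}
\end{equation}
Every $W\ge1$ can occur in Lemma~\ref{laplace}: take $M=y$, or $M=y+1$ and $\rho_y=W-1$. So if $k(D)\ge1$, the function $\log\Phi_D(\cdot,W)$ is strictly concave and vanishes at $0$ and $1$. Its maximum is the Chernoff information
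\[
\Gamma_D(W)=\max_{0\le s\le1}\log\Phi_D(s,W),
\]
which is nondecreasing in $W$. We need a uniform form of the estimate of Bahadur and Rao \cite{BR}.

\begin{lemma}\label{two}
Fix $D$ with $k(D)\ge1$, a real number $\theta$, and $W^*\ge1$. Let $\Sigma$ be a sum of $R$ independent variables with Laplace transform $1/\Phi_D(\cdot,W)$. For large $R$, uniformly in $W\in[1,W^*]$,
\[
\Pp(\Sigma>\theta)\asymp\Pp(\Sigma\ge\theta)\asymp R^{-1/2}e^{-R\Gamma_D(W)}.
\]
\end{lemma}

\begin{proof}
The maximizer $s$ is unique, hence continuous in $W$, and it stays in a compact subset of $(0,1)$. Under the law $\hat\Pp$ tilted by $e^{s\Sigma}$ the summands are centered. Their cumulants are derivatives of $-\log\Phi_D$. By compactness, their variance is bounded below and their fourth moment is bounded above. By the Berry--Esseen theorem, $\hat\Pp(\Sigma\in J)$ differs from its Gaussian approximation by at most $K/\sqrt R$, for every interval $J$. Thus each unit interval has mass at most $K/\sqrt R$, and $(\theta,\theta+B]$ has mass at least $c/\sqrt R$ if $B$ is a large constant and $R$ is large. Now use
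\[
\Pp(\Sigma\in J)=e^{-R\Gamma_D(W)}\,\hat\E[e^{-s\Sigma};\Sigma\in J].\qedhere
\]
\end{proof}

\subsection{Defects and free energy landscape}

We first cut a wrong prediction into elementary pieces. They play the role of Forney's error events \cite{F}.

Write $a\sim a'$ if the sequence of energies of the chain $Q$ has the same law when started from $a$ and from $a'$. This is the usual equivalence of states of a finite-state source. For Table~\ref{tab} it is just equality, because the four rows contain different sets of values.

By \eqref{inj}, a word is determined by its first letter and its energies. So if $a\sim a'$, each word from $a$ has a unique \emph{copy} from $a'$ with the same energies. Conditioning on the first energies shows that the copy has the same transition probabilities, and that corresponding letters are equivalent. Conversely,
\begin{equation}\label{back}
g_0(a,e)=g_0(a',e')\ \text{ and }\ e\sim e'\quad\Longrightarrow\quad a\sim a'.
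\end{equation}
Indeed, copying the word $ae$ maps the class of $a$ into the class of $e$, injectively by \eqref{inj}. As $a$ and $e$ are arbitrary, all classes have the same size and this map is onto. The preimage of $e'$ must be $a'$, again by \eqref{inj}.

A \emph{defect} is a pair $D=(v,v')$ with $\ell\geq1$, $v_0=v'_0$, $v_1\ne v'_1$, and $v_i\not\sim v'_i$ for $0<i<\ell$. It is \emph{closed} if $v_\ell\sim v'_\ell$. The first step of a defect is discordant. By \eqref{back}, so is the last step of a closed defect.

Let $x_0+\ell\le y\le M$, where $y=M$ if $D$ is not closed. If $b_{y-\ell}\cdots b_y=v$, let $b^{y,D}$ be obtained from $b$ by replacing this block by $v'$, and $b_y\cdots b_M$ by its copy from $v'_\ell$. Define
\[
\Err_{y,D}=\{b_{y-\ell}\cdots b_y=v,\ I(b^{y,D})\le I(b)\}.
\]
Write $Q(v)=\prod_iQ(v_i,v_{i+1})$. If $\xi_1,\dots,\xi_R$ are the log-likelihood ratios of $b^{y,D}$ to $b$, then
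\begin{equation}\label{diff}
I(b)-I(b^{y,D})=\xi_1+\dots+\xi_R-\log\big(Q(v)/Q(v')\big).
\end{equation}
Markov's inequality and Lemma~\ref{laplace} give
\begin{equation}\label{chernoff}
\Pp(\Err_{y,D})\le Q(v)^{1-s}Q(v')^s\,\E\big[\Phi_D(s,W_y)^{-R}\mid b_y=v_\ell\big].
\end{equation}

\begin{lemma}\label{defects}
(i) If $\tilde b\ne b$, then one of the events $\Err_{y,D}$ occurs.

(ii) For $0<\eta\le1/2$ there is $K_\eta$ such that, for all $k\ge1$,
\[
\sum_{\text{defects }D:\ k(D)=k}\ \max_{\eta\le s\le1-\eta}Q(v)^{1-s}Q(v')^s\le K_\eta^k .
\]
\end{lemma}

\begin{proof}
(i) Cut $[x_0,M]$ at the sites where $\tilde b_x\sim b_x$. On each piece, replace $\tilde b$ by its copy starting from the letter of $b$. This does not change the contribution of the piece to $I(\tilde b)-I(b)$. On each piece the two words are now either identical, or form a defect which is closed or ends at $M$. The second case occurs at the first discrepancy between $\tilde b$ and $b$. The contributions have a nonpositive sum, so one defect has a nonpositive contribution.

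(ii) The maximum is attained at an endpoint, so we may fix $s\in(0,1)$. Let $U$ be the matrix indexed by pairs of nonequivalent letters, with entries
\[
U\big((a,a'),(e,e')\big)=Q(a,e)^{1-s}Q(a',e')^s\,\mathbf 1_{g_0(a,e)=g_0(a',e')}.
\]
Let $\mu_a^n$ be the law of the first $n$ energies from $a$. The row sum of $U^n$ at $(a,a')$ is at most $\sum(\mu_a^n)^{1-s}(\mu^n_{a'})^s$. By H\"older's inequality this is less than $1$ once $\mu_a^n\ne\mu^n_{a'}$, which holds for large $n$. Hence $\sum_nU^n$ converges.

A defect with $k(D)=k$ consists of a first letter and $k$ blocks. Each block is a discordant step followed by a possibly empty run of concordant steps. The discordant step has at most $16$ values, each of weight at most $1$. By \eqref{back}, a nonempty run stays among nonequivalent pairs, so the total weight of the possible runs is bounded.
\end{proof}

A mistake at $y$ is most likely when $W_y$ is small. The next lemma counts such sites and explains \eqref{N}. The telescoping argument in its proof is in the spirit of Molchan's method for persistence probabilities \cite{Mo}.

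\begin{lemma}\label{land}
(i) We have $\sum_{y\le M}\max_a\E[W_y^{-2}\mid b_y=a]\le KN$.

(ii) In the unbounded cases, for each $\varepsilon>0$ there are $c_1,K_1>0$ such that, for large $M$,
\[
\Pp\big(\#\{z:W_z\le K_1\}\ge c_1N\big)\ge1-\varepsilon .
\]
\end{lemma}

\begin{proof}
The reversed sequence $\check b_n=b_{M-n}$ is a stationary chain with a positive transition matrix $\check Q$. Extend it to all $n\ge0$ and put
\[
H_n=-\sum_{j=1}^n\log\rho(\check b_j,\check b_{j-1}),\qquad Z_n=\sum_{j=0}^ne^{H_j}.
\]
Then $W_{M-n}=e^{-H_n}Z_n$ for $n<M$. By the Poisson equation for a finite chain, $H_n-n\beta(g_1-\bar g)$ is the sum of a bounded term and a martingale with bounded stationary increments of variance $\beta^2\sigma^2$.

(i) The conditioning costs a constant factor, so we drop it. If $g_1>\bar g$, use $W_y\ge1$. If $g_1<\bar g$, use $W_{M-n}\ge e^{-H_n}$ and Azuma's inequality, which give $\E W_{M-n}^{-2}\le Ke^{-cn}$. If $g_1=\bar g$ and $\sigma=0$, then $H$ is bounded and $W_{M-n}\ge c(n+1)$. In the remaining case note that, for $n\ge1$,
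\[
1/W_{M-n}=1-Z_{n-1}/Z_n\le\log(Z_n/Z_{n-1}).
\]
Therefore $\sum_yW_y^{-1}\le1+\log M+\max_{n<M}H_n$. This has mean at most $K\sqrt M$ by Doob's inequality.

(ii) Let $\lambda$ and $\psi>0$ be the Perron eigenvalue and right eigenvector of the matrix $\check Q(a,e)/\rho(e,a)$. Then $\lambda^{-n}e^{H_n}\psi(\check b_n)$ is a martingale. By the law of large numbers or the central limit theorem, $\E e^{H_n}\to\infty$, so $\lambda>1$. For $h>0$ let $n_h=\min\{n:H_n\ge h\}$. Since the increments of $H$ are bounded, optional stopping gives
\[
(\lambda-1)\,\E\sum_{j<n_h\wedge n}e^{H_j}\psi(\check b_j)\le\E\big[e^{H_{n_h\wedge n}}\psi(\check b_{n_h\wedge n})\big]\le Ke^h .
\]
Hence $\E[W_{M-n_h};\,n_h<M]\le K$, uniformly in $h$.

Let $B$ exceed all increments of $H$, and consider the levels $h=B,2B,\dots,\lfloor cN\rfloor B$. They are reached at distinct times. If $c$ is small, they are all reached before time $M$ with probability at least $1-\varepsilon/2$. This follows from the law of large numbers if $g_1>\bar g$, and from the invariance principle if $g_1=\bar g$. The expected fraction of these levels with $n_h<M$ and $W_{M-n_h}>K_1$ is at most $K/K_1$. For large $K_1$, this fraction exceeds $1/2$ with probability at most $\varepsilon/2$.
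\end{proof}

\subsection{Prediction defect by defect}

\emph{In this subsection we are in one of the unbounded cases.} For a word $u$ let $\Pi_j(u)=\prod_{i<j}\rho(u_i,u_{i+1})$, with $\Pi_0=1$. Define
\[
w(a)=\inf\Big\{\sum_{j\ge0}\Pi_j(u):\ u\text{ an infinite word},\ u_0=a\Big\},\qquad \bar w=\max_aw(a).
\]
Since $H$ is unbounded above, some finite words have arbitrarily small products. Closing one into a cycle and repeating it shows that $\bar w<\infty$. We have
\[
w(a)=1+\min_e\rho(a,e)w(e),
\]
and we call the step $ae$ \emph{optimal} if it attains this minimum. Each optimal step multiplies $\Pi_jw(u_j)$ by at most $1-1/\bar w$. So, along a word whose steps are all optimal,
\begin{equation}\label{geo}
w(u_0)=\sum_{i<j}\Pi_i+\Pi_jw(u_j),\qquad \Pi_{j+n}\le Ke^{-cn}\,\Pi_j .
\end{equation}
It follows that the minimizing words are exactly those whose steps are all optimal.

Choose one optimal successor for each letter. This gives, from each letter $a$, an eventually periodic minimizing word $u^a$. Let
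\[
\gamma(a)=\frac{\log\prod Q}{\log\prod\rho}>0,
\]
both products being taken over one period of $u^a$. Then
\begin{equation}\label{cost}
Q(u^a_0\cdots u^a_j)\asymp\Pi_j(u^a)^{\gamma(a)} .
\end{equation}
On a finite molecule we have
\begin{equation}\label{finite}
W_y\ge w(b_y)-\bar w^2/(M-y+1).
\end{equation}
Indeed, suppose $W_y\le\bar w$. One of the $M-y+1$ terms of $W_y$ is at most $\bar w/(M-y+1)$. Follow $b$ from $y$ up to that term and then continue optimally. This gives a competitor for $w(b_y)$ and proves \eqref{finite}.

For a closed defect put $\Gamma_D=\Gamma_D(w(v_\ell))$ and $\gamma_D=\gamma(v_\ell)$, and let
\[
\Lambda_D=N\,R^{-\gamma_D-1/2}\,e^{-R\Gamma_D}.
\]
The next two propositions show that $\Lambda_D$ governs the mistakes of type $D$.

\begin{proposition}\label{upper}
Let $D$ be a closed defect such that the minimizing word from $v_\ell$ is unique. For large $R$ and all $M$,
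\[
\sum_{y\le M-R}\Pp(\Err_{y,D})\le K\Lambda_D .
\]
\end{proposition}

\begin{proof}
Write $u=u^{v_\ell}$, $w=w(v_\ell)$ and $\Pi_j=\Pi_j(u)$. If $s$ maximizes $\Phi_D(\cdot,w)$, then $\Phi_D(s,W)=e^{\Gamma_D}(1+\mu(W-w))$ for some $\mu>0$. We claim that, for $y\le M-R$,
\begin{equation}\label{quenched}
\Pp(\Err_{y,D}\mid b)\le KR^{-1/2}e^{-R\Gamma_D}\big(1+\mu(W_y-w)_+\big)^{-R/2}.
\end{equation}
If $W_y\le w+1$, this follows from \eqref{diff} and Lemma~\ref{two}, because $W_y\ge w-K/R$ by \eqref{finite}. If $W_y>w+1$, it follows from the Chernoff bound $K\Phi_D(s,W_y)^{-R}$, because $(1+\mu)^{-R/2}\le KR^{-1/2}$.

Let $n=O(\log R)$ be the first index with $\Pi_n\le1/R$. Given $b_y=v_\ell$, let $\nu$ be the minimum of $n$ and the first $j$ with $b_{y+j}\ne u_j$. By \eqref{geo},
\[
W_y-w=\Pi_{\nu-1}\big[1+\rho_{y+\nu-1}W_{y+\nu}-w(u_{\nu-1})\big].
\]
If $b_{y+\nu}\ne u_\nu$, the last step is not optimal, by uniqueness. For large $R$, \eqref{finite} then bounds the bracket below by a positive constant. As the bracket is also at least $cW_{y+\nu}-\bar w$, it is at least a constant multiple of $W_{y+\nu}$. If $b_{y+\nu}=u_\nu$, then $\nu=n$ and $\Pi_{\nu-1}\le K/R$. In both cases
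\[
W_y-w\ge c\,\Pi_{\nu-1}W_{y+\nu}-K/R .
\]
For $z>0$ and large $R$, Bernoulli's inequality gives $(1+z)^{-R/2}\le K(Rz)^{-\gamma_D-2}$. So the last factor in \eqref{quenched} is at most
\[
K(1+c\,\Pi_{\nu-1}W_{y+\nu})^{-R/2}\le K(R\Pi_{\nu-1})^{-\gamma_D-2}\,W_{y+\nu}^{-2}.
\]
By \eqref{cost}, $\Pp(\nu=j\mid b_y=v_\ell)\le K\Pi_{j-1}^{\gamma_D}$. Use the Markov property at $y+j$, then sum over $y$ with Lemma~\ref{land}(i). The conditional expectations of the last factor in \eqref{quenched} add up to at most
\[
KN\sum_{j=1}^n\Pi_{j-1}^{\gamma_D}(R\Pi_{j-1})^{-\gamma_D-2}=KNR^{-\gamma_D}\sum_{j=1}^n(R\Pi_{j-1})^{-2}.
\]
The last sum is bounded, by \eqref{geo} and $\Pi_{n-1}>1/R$.
\end{proof}

\begin{proposition}\label{lower}
Let $D$ be any closed defect. If $M\to\infty$ and $R=R(M)\geq1$ is such that $\Lambda_D\to\infty$, then $\Pp(\tilde b=b)\to0$.
\end{proposition}

\begin{proof}
Since $\tilde b$ is optimal, $\Pp(\tilde b=b)$ is nondecreasing in $R$. Replacing $R$ by $R\vee\lfloor\log\log M\rfloor$, we may assume that $R\to\infty$. The hypothesis forces $R=O(\log M)$.

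Fix $\varepsilon\in(0,1)$, take $K_1$ from Lemma~\ref{land}(ii), and put $K_2=1+K_1\max\rho$. Constants below may depend on $\varepsilon$. Let $u=u^{v_\ell}$, and let $n$ be the first index with $\Pi_n(u)\le\varepsilon/(K_2R)$. Choose letters $e,e'$ such that the step $ee'$ never occurs in $u$. This is possible because a letter has only one successor in $u$. Consider the word
\[
\omega=e\,e'\,v_0\cdots v_\ell\,u_1\cdots u_n,
\]
of length $L=\ell+n+3=O(\log R)$.

\emph{The word $\omega$ occurs often in front of a good site.} For $z>L$ let $G_z=\{W_z\le K_1\}$, $O_z=\{b_{z-L}\cdots b_{z-1}=\omega\}$ and $\mathcal F_z=\sigma(b_z,\dots,b_M)$. Then $G_z\in\mathcal F_z$, and $\Pp(O_z\mid\mathcal F_z)\ge cR^{-\gamma_D}$ by \eqref{cost}. The variables
\[
\mathbf 1_{G_z}\big(\mathbf 1_{O_z}-\Pp(O_z\mid\mathcal F_z)\big)
\]
are orthogonal when their indices differ by at least $L$. By Lemma~\ref{land}(i), their sum has second moment at most $2L\sum_z\Pp(G_z)\le KLN$. This is $o\big((NR^{-\gamma_D})^2\big)$. With Lemma~\ref{land}(ii), we find that for large $M$, with probability at least $1-2\varepsilon$, the event $G_z\cap O_z$ holds for at least $cNR^{-\gamma_D}$ sites $z$.

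By the choice of $ee'$, two occurrences of $\omega$ cannot be shifted by an amount in $[\ell+2,L-2]$. So an occurrence overlaps at most $\ell+2$ later ones, and we can extract $m\ge cNR^{-\gamma_D}$ disjoint occurrences. Fix such a molecule $b$. In the $i$-th occurrence from the left, let $v$ occupy $[y_i-\ell,y_i]$, and let $t_i=y_i+n$ be the last site. Then $W_{t_i}\le K_2$.

\emph{One of these occurrences is misread.} Let $\Sigma_i$ be the log-likelihood ratio of $b^{y_i,D}$ to $b$ for the $R$ walks stopped on hitting $t_i$. It depends only on the pieces of the trajectories between the first visits to $y_i-\ell$ and to $t_i$. By the strong Markov property, the events
\[
E_i=\big\{\Sigma_i>\log(Q(v)/Q(v'))\big\}
\]
are independent given $b$. Apply Lemmas~\ref{laplace} and~\ref{two} with $t_i$ in place of $M$. The relevant value of $W$ is $\sum_{j\le n}\Pi_j(u)\le w(v_\ell)$, so $\Pp(E_i\mid b)\ge cR^{-1/2}e^{-R\Gamma_D}$. Thus some $E_i$ occurs with probability at least $1-e^{-c\Lambda_D}$.

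The event that $i$ is the first such index depends only on the walks stopped at $t_i$. Given this event, \eqref{ruin} shows that the probability that some walk later returns to $y_i-1$ is at most $R\,\Pi_n(u)K_2\le\varepsilon$. If none returns, $\Sigma_i$ is the log-likelihood ratio of the complete trajectories. Then $I(b^{y_i,D})<I(b)$ by \eqref{diff}, and $\tilde b\ne b$. Hence $\limsup\Pp(\tilde b=b)\le3\varepsilon$.
\end{proof}

\subsection{Inferring the whole molecule}

In the unbounded cases define
\begin{equation}\label{Gamma}
\Gamma=\inf_{D\text{ closed}}\Gamma_D=\inf_{D\text{ closed}}\ \max_{0\le s\le1}\log\Phi_D\big(s,w(v_\ell)\big).
\end{equation}
Closed defects exist, and $\Gamma\ge\log(1+c_{1/2})$ by \eqref{crude}, so $0<\Gamma<\infty$. For the second order term we use the following condition.
\begin{itemize}
\item[(G)] The infimum is attained by finitely many closed defects, and the infimum over the other closed defects is strictly larger. For each minimizing defect, the minimizing word from $v_\ell$ is unique.
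\end{itemize}
Under (G), put $\gamma=\min\{\gamma_D:\Gamma_D=\Gamma\}$.

\begin{theorem}\label{main}
Assume \eqref{inj}. The following holds in the discrete and in the continuous case.
\begin{enumerate}
\item[(i)] For all $M$ and $R$, $\ \Pp(\tilde b\ne b)\le KNe^{-cR}$. In particular, below the critical force the bound does not depend on $M$.
\item[(ii)] In the unbounded cases, for every $\varepsilon>0$, as $M\to\infty$,
\[
\Pp(\tilde b=b)\longrightarrow\begin{cases}1&\text{if }R\ge(1+\varepsilon)\,\Gamma^{-1}\log N,\\ 0&\text{if }R\le(1-\varepsilon)\,\Gamma^{-1}\log N.\end{cases}
\]
\item[(iii)] If moreover (G) holds, let $R^*_M=\Gamma^{-1}\big(\log N-(\gamma+\frac12)\log\log M\big)$. Then, as $M\to\infty$,
\[
\Pp(\tilde b=b)\longrightarrow\begin{cases}1&\text{if }R-R_M^*\to+\infty,\\ 0&\text{if }R-R^*_M\to-\infty.\end{cases}
\]
\end{enumerate}
When the limit is $0$, it is also $0$ for every other estimator.
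\end{theorem}

\begin{proof}
We use Lemma~\ref{defects}(i) and a union bound. For the upper bounds on the error we may assume that $R$ is large.

(i) Take $s=1/2$ in \eqref{chernoff}. By \eqref{crude} and Lemma~\ref{defects}(ii), the events with $y>M-R$ have total probability at most
\begin{equation}\label{edge}
R\sum_{k\ge1}K^k(1+c_{1/2})^{-kR}\le Ke^{-cR}.
\end{equation}
This accounts for all defects which are not closed. For a closed defect, \eqref{crude} gives
\[
\Phi_D(1/2,W_y)^{-R}\le KW_y^{-2}(1+c_{1/2})^{-k(D)(R-2)}.
\]
Sum over $y$ with Lemma~\ref{land}(i), then over $D$ with Lemma~\ref{defects}(ii). The total is at most $KNe^{-cR}$.

(ii) Let $\mathcal D$ be a family of closed defects, and let $0<\Gamma'<\inf_{\mathcal D}\Gamma_D$. We claim that
\begin{equation}\label{bulk}
\sum_{D\in\mathcal D}\ \sum_{y\le M-R}\Pp(\Err_{y,D})\le KNe^{-\Gamma'R}.
\end{equation}
Choose $\eta>0$ with $(1-2\eta)\inf_{\mathcal D}\Gamma_D\ge\Gamma'$. For $D\in\mathcal D$, let $s_D$ attain $\Gamma_D$ and take $s=\eta+(1-2\eta)s_D\in[\eta,1-\eta]$. By concavity, $\Phi_D(s,w(v_\ell))\ge e^{\Gamma'}$. The function $\Phi_D(s,\cdot)$ is affine with nonnegative coefficients, so \eqref{finite} gives $\Phi_D(s,W_y)\ge(1-\bar w^2/R)e^{\Gamma'}$. With \eqref{crude}, we get, uniformly in $D$,
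\[
\Phi_D(s,W_y)^{-R}\le KW_y^{-2}\min\big\{e^{-\Gamma'},(1+c_\eta)^{-k(D)}\big\}^{R-2}.
\]
Fix $k_0$ with $(1+c_\eta)^{k_0}\ge e^{\Gamma'}$. By \eqref{chernoff} and Lemmas~\ref{defects}(ii) and~\ref{land}(i), the left side of \eqref{bulk} is at most
\[
KNe^{-\Gamma'R}\sum_{k\ge1}K_\eta^k(1+c_\eta)^{-(k-k_0)_+(R-2)}.
\]
The series is bounded for large $R$, which proves \eqref{bulk}.

The first limit in (ii) follows from \eqref{edge} and \eqref{bulk}, applied to all closed defects with $\Gamma/(1+\varepsilon)<\Gamma'<\Gamma$. For the second, apply Proposition~\ref{lower} to a closed defect with $(1-\varepsilon)\Gamma_D<\Gamma$.

(iii) Apply Proposition~\ref{upper} to the finitely many minimizing defects. Apply \eqref{bulk}, with some $\Gamma'>\Gamma$, to the others. With \eqref{edge} this gives
\[
\Pp(\tilde b\ne b)\le K\Lambda+Ke^{-cR},\qquad\text{where }\Lambda=NR^{-\gamma-1/2}e^{-\Gamma R}.
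\]
At $R=R^*_M$ we have $\Lambda\asymp1$, and $\Lambda e^{\Gamma R}$ decreases in $R$. So $\Lambda\to0$ if $R-R^*_M\to+\infty$, and $\Lambda\to\infty$ if $R-R^*_M\to-\infty$. In the latter case, apply Proposition~\ref{lower} to a minimizing defect with $\gamma_D=\gamma$.

The last assertion follows from the optimality of $\tilde b$.
\end{proof}

For fixed $M$, part (i) and the Borel--Cantelli lemma give back the almost sure convergence proved in \cite{AD}.

Condition (G) holds for Lebesgue almost every table, whether $g_1$ is fixed (among tables with $\bar g<g_1$) or set equal to $\bar g$. Indeed, if the sixteen energies are distinct, every step of a defect is discordant. Then $\Gamma_D\ge c\ell$, and only finitely many defects lie below any given level. Moreover, once optimal successors are chosen, $w$ is a function of the four corresponding values of $\rho$. A further optimal step would make a fifth value a prescribed function of these four, which happens only on a null set. We make no claim about the second order term when (G) fails.

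\section{The case of the experimental energies}\label{s3}

Table~\ref{tab} is not generic, because complementary pairs of bases have the same energy. For instance, $(\A\A^j\T,\A\T^j\T)$ has only two discordant steps for every $j\geq1$. So (G) has to be checked directly.

We take $\beta=1$, in accordance with the units of the table. Here $\sigma>0$: otherwise the centered sums of energies would be bounded, which is impossible since $g_0(\A,\A)\ne g_0(\Cy,\Cy)$. Put
\[
\rho_{\T\A}=e^{1.06-g_1},\quad \rho_{\A\T}=e^{1.55-g_1},\quad \rho_{\A\A}=e^{1.78-g_1},\quad
\kappa(s)=\kappa(s;\rho_{\A\A},\rho_{\A\T}).
\]

\begin{proposition}\label{dna}
For Table~\ref{tab}, any $Q$ and any $g_1\ge\bar g$, condition (G) holds in the discrete and in the continuous case. The minimizing defects are $(\A\A\T,\A\T\T)$ and $(\A\T\T,\A\A\T)$. With $w=(1+\rho_{\T\A})/(1-\rho_{\T\A}\rho_{\A\T})$,
\begin{align*}
\Gamma&=\max_{0\le s\le1}\log\Big\{1+\kappa(s)\big(1+\rho_{\A\T}e^{0.23s}w\big)+\kappa(1-s)\big(1+\kappa(s)\big)w\Big\},\\
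\gamma&=\frac{-\log\big(Q(\T,\A)Q(\A,\T)\big)}{2g_1-2.61}.
\end{align*}
\end{proposition}

\begin{proof}
\emph{The minimizing word.} Every energy is at least $1.06$, and two consecutive energies add up to at least $2.61$. So $\Pi_j(u)\ge\Pi_j(\T\A\T\A\cdots)$ for every word $u$ and every $j$, and equality for all $j$ forces $u=\T\A\T\A\cdots$. Since $\bar w<\infty$, we have $\rho_{\T\A}\rho_{\A\T}<1$ and $w(\T)=w$. The minimizing word from $\T$ is unique, and $\gamma(\T)$ is the stated value of $\gamma$.

A closed defect has $\ell\ge2$ and $v_\ell=v'_\ell$. Exchanging $v$ and $v'$ exchanges $s$ and $1-s$, and preserves $\Gamma_D$. Solving \eqref{rec} gives
\[
\Phi_D(s):=\Phi_D(s,w(v_\ell))=1+\sum_{i<\ell}\kappa_i\varphi_iV_i,
\]
where $V_{\ell-1}=w(v_\ell)$ and $V_i=1+\tr_{i+1}V_{i+1}$. Continue both words by $u^{v_\ell}$. Then $V_i$ is a sum of geometric means of two products $\Pi_j$, so $V_i\ge w$. Consequently
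\begin{equation}\label{low}
\Phi_D(s)-1\ge\kappa_0(1+\tr_1w)+w\sum_{0<i<\ell-1}\kappa_i+\kappa_{\ell-1}\varphi_{\ell-1}w,
\end{equation}
where $\varphi_{\ell-1}\ge1+\kappa_0$. Also $\Phi_D(s)-1\ge\kappa_iw$ for every $i$.

\emph{The defect $D^*=(\A\A\T,\A\T\T)$.} The expression in braces in the statement is $\Phi_{D^*}(s)$. We compare it with its value at $1/2$. For $z,z'>0$ and $\lambda=\log(z'/z)$, the integral formula for a second divided difference reads
\[
(1-s)z+sz'-z^{1-s}z'^{\,s}=s(1-s)\,z\lambda^2\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}e^{\lambda(t_1s+t_2)}\,dt_1dt_2 .
\]
Apply it to $(p,p')$ and $(q,q')$ in \eqref{kill}, and divide by $\tilde p$. The numbers $\log(p/p')$ and $\log(q'/q)$ do not have opposite signs, and their sum is $\log(\rho'/\rho)$. So $\kappa(s;\rho,\rho')/(s(1-s))$ is a positive mixture of functions $e^{\theta s}$, with $\theta$ between $0$ and $\log(\rho'/\rho)$.

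For $\kappa(s)$ this means $\theta\in[-0.23,0]$. Hence each of $\kappa(s)$, $e^{0.23s}\kappa(s)$, $\kappa(1-s)$ and $\kappa(s)\kappa(1-s)$ is, at $s=1/2+h$, at most its value at $1/2$ times
\[
(1-4h^2)e^{0.23|h|}\le e^{0.23^2/16}<1.004 .
\]
Put $\bar\kappa=\kappa(1/2)$, $m=e^{1.665-g_1}$ and
\[
\Theta=\Phi_{D^*}(1/2)-1=\bar\kappa(1+mw)+\bar\kappa(1+\bar\kappa)w .
\]
Since $\rho_{\T\A}\rho_{\A\T}<1$,
\[
1\le\frac{1+\rho_{\A\T}w}{w}=\frac{1+\rho_{\A\T}}{1+\rho_{\T\A}}\le\sqrt{\rho_{\A\T}/\rho_{\T\A}}=e^{0.245}.
\]
So $w\le1+mw\le e^{0.36}w<1.44w$. We check just below that $\bar\kappa<0.01$. It follows that
\begin{equation}\label{star}
\Theta\le2.45\,\bar\kappa w,\qquad \max_s\Phi_{D^*}(s)-1\le\Theta+0.01\,\bar\kappa w .
\end{equation}

\emph{The cost of a step at $s=1/2$.} Let $\delta$ be the gap between the two energies of step $i$, and let $\chi=\cosh(\delta/2)-1\ge\delta^2/8$. In the continuous case $\kappa_i=\chi$. In the discrete case $\kappa_i=\sqrt{(1+\tr_i)^2+2\tr_i\chi}-(1+\tr_i)$, whence
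\[
\frac{\tr_i}{1+\tr_i}\,\frac{\chi}{1+\chi/8}\le\kappa_i\le\frac{\tr_i}{1+\tr_i}\,\chi .
\]
As $\cosh(0.115)-1<0.053/8$, we get in both cases $\bar\kappa<0.01$ and
\begin{equation}\label{ratio}
\frac{\kappa_i}{\bar\kappa}\ge\min\Big(1,\frac{\tr_i}m\Big)\frac{\delta^2}{0.053\,(1+\delta^2/64)} .
\end{equation}
The last fraction increases with $\delta$. It exceeds $0.04$, $1.08$ and $4.5$ at $\delta=0.05$, $0.24$ and $0.49$ respectively.

\emph{The other closed defects.} We distinguish four cases. In the first three we take $s=1/2$ and show that $\Phi_D(1/2)-1\ge\Theta+0.04\,\bar\kappa w$. By \eqref{star}, this gives a uniform gap between $\Gamma_D$ and $\Gamma_{D^*}$. Note that the two pairs of bases forming a step of a defect are always distinct.

1. One of the words contains $\T\A$. At that step $\delta\ge0.49$ and $\tr_i/m\ge e^{-0.36}$. By \eqref{ratio}, $\Phi_D(1/2)-1\ge\kappa_iw\ge3\bar\kappa w$, which suffices.

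From now on $\T\A$ does not occur. The mean energy of each step is then at least $(1.55+1.78)/2$, so $\tr_i\ge m$ at $s=1/2$.

2. The first step is not $\{\A\A,\A\T\}$, or the last step is not $\{\A\T,\T\T\}$. The first step compares two entries of a row of the table, and the last step two entries of a column. Apart from the two steps just named, all such gaps are at least $0.24$. So $\kappa_0$ and $\kappa_{\ell-1}$ are at least $\bar\kappa$, and one of them is at least $1.08\,\bar\kappa$. By \eqref{low}, $\Phi_D(1/2)-1\ge\Theta+0.08\,\bar\kappa w$.

In the remaining cases we exchange the words if necessary, so that $(v_1,v'_1)=(\A,\T)$.

3. $(v_{\ell-1},v'_{\ell-1})=(\T,\A)$. From $(\A,\T)$, the steps with $\delta<0.05$ are $(\A\A,\T\T)$ and $(\A\Cy,\T\Gu)$. From $(\Cy,\Gu)$, they are $(\Cy\Cy,\Gu\Gu)$ and $(\Cy\A,\Gu\T)$. Such steps never leave the set $\{(\A,\T),(\Cy,\Gu)\}$. So some step $0<i<\ell-1$ has $\delta\ge0.05$, and \eqref{low} and \eqref{ratio} give the claim.

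4. $(v_{\ell-1},v'_{\ell-1})=(\A,\T)$. If $\ell=2$, then $D=D^*$. If $\ell\ge3$, take the $s\in(0,1)$ which maximizes $\Phi_{D^*}$. Then $\kappa_0=\kappa(s)$, $\kappa_{\ell-1}=\kappa(1-s)$, $\tr_1\ge\rho_{\A\T}e^{0.23s}$ and $\varphi_{\ell-1}\ge1+\kappa_0+\tr_1\kappa_0$. By \eqref{low},
\[
\Phi_D(s)\ge\Phi_{D^*}(s)+\rho_{\A\T}\,\kappa(s)\kappa(1-s)\,w,
\]
and the added term is positive and independent of $D$.
\end{proof}

We end with the values for equiprobable molecules. Then $\bar g=2.4575$ and $\gamma=\log4/(g_1-1.305)$. In the continuous case, $1/\Gamma$ is about $50$ at the critical force. It tends to $1/(2\log\cosh0.115)\approx76$ as the force grows. The leading term of $R^*_M$ is thus about $25\log M$ at the critical force, $50\log M$ just above it, and $76\log M$ at large force. In the discrete case, $\Gamma\asymp e^{-g_1}$ as $g_1\to\infty$, because the walk then rarely steps back and its jumps carry little information. In both cases the threshold is set by a single kind of mistake: the confusion of $\A\A\T$ with $\A\T\T$ in front of a run $\A\T\A\T\cdots$ whose length is of order $\log\log M$.

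\end{document}
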